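# Convexifying Autonomous and Generic Continuous-Time Multiobjective Problems by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a homeomorphism, for convergence in measure, that turns every autonomous continuous-time multiobjective problem in $\mathbb R^n$ into its convex relaxation and preserves all objective values. It depends only on $n$. For time-dependent Carathéodory problems with a compact state set and integrably bounded objectives, such a change of variables exists whenever the objective map is open onto its image. This holds after almost every perturbation from a finite-dimensional family. For these problems, openness is necessary and sufficient for a normal form in which the relaxed trajectories with given objective values fill a Hilbert ball and the ordinary ones fill its boundary sphere.

*Key words:* Continuous-time programming, multiobjective optimization, hidden convexity, Lyapunov's theorem, Young measures.

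## 1 Introduction

The object of this paper is the problem

$$\left.\begin{aligned}&\text{Minimize}\quad \phi(x)=\Big(\int_0^1 f_1(t,x(t))dt,\dots,\int_0^1 f_p(t,x(t))dt\Big)\\&\text{subject to}\quad g_i(t,x(t))\le 0\ \text{ a.e. in }[0,1],\quad i=1,\dots,m,\quad x\in X,\end{aligned}\right\}\quad(VCNP)$$

where $X\subset L^n_\infty[0,1]$. Its feasible set is denoted by $\mathbb F$. The problem is *autonomous* if the $f_j$ and $g_i$ do not depend on $t$. In its *relaxation*, $x(t)$ is replaced by a probability measure $\nu_t$ carried by the admissible points, and $f_j$ by its mean under $\nu_t$. The relaxation has a convex feasible set and affine objectives. Both feasible sets are given the topology of convergence in measure.

Continuous-time programming goes back to Bellman's bottleneck processes [8]. Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar [7] treated the nonsmooth multiobjective case and showed that multiplier conditions are sufficient when the data are invex. Their necessary conditions rest on a transposition theorem later found to be incorrect [4]; see [16], [20] for more recent multiplier rules. Invexity is due to Hanson [15], and Craven [14] observed that it is what remains of convexity after a smooth change of variables. This raises a basic question: which problems (VCNP) are convex problems written in other variables?

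We prove the following, with no generalized convexity, differentiability or constraint qualification.

* One homeomorphism, depending only on $n$, carries every autonomous problem with $X=L^n_\infty[0,1]$, Borel data and locally bounded objectives onto its relaxation, and preserves all objective values (Corollary 4.8). In fact it preserves the law of $x$. The construction also shows that, for random variables in a Polish space, the law map is a trivial Hilbert space bundle over the non-Dirac measures (Corollary 4.7).
* Let $X$ confine $x(t)$ to a compact set, and let the data be Carathéodory functions with integrably bounded objectives. Then the problem has a ball-and-sphere normal form if and only if $\phi:\mathbb F\to\phi(\mathbb F)$ is open (Theorem 4.1). In that case a homeomorphism preserving $\phi$ carries it onto its relaxation, even if strict bottleneck constraints are added (Corollary 4.10).
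* For such data, openness holds after almost every perturbation that is linear in $x$ and polynomial of degree less than $p$ in $t$ (Theorem 4.5). Some hypothesis is needed, already for $p=2$ (Theorem 3.2).

These changes of variables are not pointwise in $t$. We claim neither differentiability nor continuity in the $L_\infty$ norm.

The theorems of Lyapunov and Aumann [6], [18] say that a problem and its relaxation attain the same values. Samet [22], [23] proved that a nonatomic vector measure is open and has continuous right inverses, and a parametric Lyapunov theorem is given in [12]. Bessaga and Pełczyński [9] showed that spaces of measurable functions are homeomorphic to $\ell^2$, with no objectives present. For the law map, continuous sections are due to Blackwell and Dubins [10] and lifting theorems to Cortissoz [13], while Marin [19] proved the Serre fibration property for discrete random variables. Our results replace equality of ranges, sections and liftings by a homeomorphism.

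There are three further sections. Section 2 collects notation and known facts. Section 3 gives necessary conditions for the changes of variables to exist, and Section 4 constructs them.

## 2 Preliminaries

**Relaxed Trajectories.** Let $(M,d)$ be a compact metric space. Let $\mathcal P(M)$ be its probability measures, with the Kantorovich distance $W$, and $\mathcal K(M)$ its nonempty compact subsets, with the Hausdorff distance $d_H$. A *multifunction* is a measurable map $G:[0,1]\to\mathcal K(M)$. The distance between two multifunctions is $\int_0^1d_H(G(t),G'(t))dt$. We use the measurable selection theorems of [5, Ch. 8] freely.

Let $\mathcal E=L_1([0,1];C(M))$ be the space of integrands. Let $\mathbb Y(G)$ be the set of measurable maps $\nu:[0,1]\to\mathcal P(M)$ with $\nu_t(G(t))=1$ a.e. For $h\in\mathcal E$ put

$$\langle h,\nu\rangle=\int_0^1\int_M h(t,x)\,\nu_t(dx)\,dt .$$

An element $\nu$ maximizes $\langle h,\cdot\rangle$ on $\mathbb Y(G)$ if and only if, for a.e. $t$, $\nu_t$ is carried by the maximizers of $h(t,\cdot)$ on $G(t)$. The functionals $\langle h,\cdot\rangle$ generate the *weak* topology, in which $\mathbb Y(G)$ is compact [11]. The *strong* topology is convergence in measure, that is, convergence for $\int_0^1W(\nu_t,\nu'_t)dt$. It is the one meant when no topology is named.

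Fix a multifunction $F$. Write $\mathbb Y=\mathbb Y(F)$, and let $\mathbb F\subset\mathbb Y$ be the set of selections of $F$, with $x$ identified with $t\mapsto\delta_{x(t)}$. For time-dependent problems we assume:

**(H)** $X$ is the set of measurable functions with values in a compact set $M\subset\mathbb R^n$, each $f_j$ belongs to $\mathcal E$, each $g_i$ is measurable in $t$ and continuous on $M$, and the problem is feasible.

We then take $F(t)=\{x\in M:g_i(t,x)\le0\text{ for all }i\}$ and set $\phi_j(\nu)=\langle f_j,\nu\rangle$.

**A Hilbert Norm.** Let $(u_k)$ be dense in $C(M)$, and put $\theta(x)=(2^{-k/2}e^{iu_k(x)})_{k\ge1}$. This is a unit vector in complex $\ell^2$, which we regard as a real Hilbert space. The map $\pi\mapsto\int\theta\,d\pi$ is continuous and injective on $\mathcal P(M)$. Its value has norm one exactly when $\pi$ is a Dirac measure.

Applying this map at each $t$ identifies $\mathbb Y$ with a convex subset of the unit ball of $L_2([0,1];\ell^2)$, and

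$$\mathbb F=\{\nu\in\mathbb Y:\|\nu\|=1\}.\tag{1}$$

The strong topology is the norm topology. The weak topology is that of the Hilbert space, because every scalar product has the form $\langle h,\cdot\rangle$ and $\mathbb Y$ is weakly compact. Hence $\mathbb F$ contains no segment, and a sequence in $\mathbb Y$ converging weakly to a point of $\mathbb F$ converges strongly.

**Criterion Maps.** A *criterion map* is a weakly continuous affine map $P$ of $\mathbb Y$ onto a metrizable convex subset $K$ of a locally convex space. Its fibers are $\mathbb Y_z=P^{-1}(z)$. Examples are $\phi$ and the *law map* $\Lambda\nu=\int_0^1\nu_t\,dt$. We write $(P,h)$ for $\nu\mapsto(P\nu,\langle h,\nu\rangle)$.

* $P$ is *stable* if, whenever $z_N\to z$ in $K$, each $\nu\in\mathbb Y_z$ is a strong limit of points $\nu_N\in\mathbb Y_{z_N}$.
* $h\in\mathcal E$ is *sharp* for $P$ if all maximizers and minimizers of $\langle h,\cdot\rangle$ on all fibers lie in $\mathbb F$. Each fiber then has exactly one maximizer and one minimizer.
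* $P$ has the *normal form* if there are a continuous $r:K\to[0,\infty)$ and a bijection $\nu\mapsto(P\nu,a(\nu))$ of $\mathbb Y$ onto
$$\mathbb B=\{(z,a)\in K\times\ell^2:|a|\le r(z)\}$$
that is a homeomorphism for both the weak and the strong topologies and carries $\mathbb F$ onto $\mathbb S=\{(z,a):|a|=r(z)\}$.

**Theorem 2.1** (Lyapunov, Lindenstrauss [18]). *Let $P=\langle\psi,\cdot\rangle$ with $\psi\in\mathcal E^q$. Every extreme point of a fiber lies in $\mathbb F$. In particular, $P(\mathbb F)=K$.*

PROOF. Let $\nu\notin\mathbb F$. There is $u\in C(M)$, $|u|\le1/2$, that is not $\nu_t$-a.e. constant for $t$ in a set of positive measure. Split this set into $q+1$ sets $A_i$ of positive measure. For $c\in[-1,1]^{q+1}$ put

$$\nu^c_t=\Big(1+\sum_i c_i1_{A_i}(t)\Big(u-\int u\,d\nu_t\Big)\Big)\nu_t .$$

The map $c\mapsto\nu^c$ is affine and injective, so $P\nu^{\pm c}=P\nu$ for some $c\ne0$. Thus $\nu$ is not extreme. ■

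**Proposition 2.2** *For $P$ as in Theorem 2.1 and each nonempty face $E$ of $K$, there is a multifunction $G$ with $P^{-1}(E)=\mathbb Y(G)$.*

PROOF. If $E=K$, take $F$. Otherwise $E$ lies in a proper face $E'$ exposed by some $\mu\in\mathbb R^q$. Then $P^{-1}(E')=\mathbb Y(F')$, where $F'(t)$ is the set of maximizers of $\mu\cdot\psi(t,\cdot)$ on $F(t)$. Use induction on $\dim K$. ■

**Proposition 2.3** *Let $P$ be a criterion map and $h_1,\dots,h_k\in\mathcal E$. Suppose that, for every $\lambda\ne0$, all maximizers of $\langle\sum\lambda_jh_j,\cdot\rangle$ on fibers of $P$ lie in $\mathbb F$. Then $h_k$ is sharp for $(P,h_1,\dots,h_{k-1})$.*

PROOF. Let $\nu$ maximize or minimize $\langle h_k,\cdot\rangle$ on a fiber of the latter map. Then $(\langle h_j,\nu\rangle)_{j\le k}$ is not interior to the convex image of $\mathbb Y_{P\nu}$ in $\mathbb R^k$. A supporting hyperplane at this point provides $\lambda$. ■

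**Hilbert Space and Convex Functions.** We shall need three classical results.

**Theorem 2.4** (Klee [17]). *The space $\ell^2$, its closed unit ball $B$ and its unit sphere $S$ are homeomorphic.*

**Proposition 2.5** (cf. Wong [25]). *Every self-homeomorphism $\omega$ of $L_2[0,1]$ is joined to the identity by homeomorphisms $\omega_s$ such that $\omega_s(u)$ and $\omega_s^{-1}(u)$ are continuous in $(s,u)$.*

PROOF. Using translations, assume $\omega(0)=0$. For $0<s\le1$, let $V_su(t)=s^{-1/2}u(t/s)$ if $t<s$, and $V_su(t)=0$ otherwise. Put $\omega_s(u)=V_s\,\omega(V_s^*u)+1_{[s,1]}u$ and $\omega_0=\mathrm{id}$. The isometries $V_s$ and their adjoints are strongly continuous in $s>0$, and $V_s^*u\to0$ as $s\to0$. This gives joint continuity. The inverse of $\omega_s$ is $(\omega^{-1})_s$. ■

**Theorem 2.6** (Anderson and Klee [1]). *For a finite convex function on $\mathbb R^N$, the points where the subdifferential has dimension at least $k$ form a set of Hausdorff dimension at most $N-k$.*

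## 3 Necessary Conditions

Call (VCNP) *convexifiable* if there is a homeomorphism $H$ of $\mathbb F$ onto a convex subset of a topological vector space such that every $\phi_j\circ H^{-1}$ is convex.

**Theorem 3.1** *Assume (H).*

*(i) If $\phi$ has the normal form, then $\phi:\mathbb F\to K$ is open.*

*(ii) If (VCNP) is convexifiable, there is a continuous $\eta:\mathbb F\times\mathbb F\to\mathbb F$ with*

$$\phi_j(\eta(x,y))\le\tfrac12(\phi_j(x)+\phi_j(y)),\qquad j=1,\dots,p.\tag{2}$$

PROOF. (i) Write a point of $\mathbb S$ as $(z,r(z)e)$ with $|e|=1$. If $z_N\to z$, the points $(z_N,r(z_N)e)\in\mathbb S$ converge to it.

(ii) Take $\eta(x,y)=H^{-1}(\frac12Hx+\frac12Hy)$. ■

Lyapunov's theorem always provides a map $\eta$ satisfying (2), but there may be no continuous one.

**Theorem 3.2** *There is a problem with two $C^\infty$ objectives and $F(t)=[-1,1]^2$ that is not convexifiable.*

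PROOF. Write $x=(s,w)$. Let $(q_k)_{k\ge1}$ list the functions $1-w^2$ and $(1\pm t^iw)/2$, $i\ge0$, each infinitely often. They take values in $[0,1]$. Take a smooth $\chi$ with $0\le\chi\le1$, supported in $(3/4,5/4)$ and equal to $1$ on $[7/8,9/8]$. Put

$$\beta=\sum_k\varepsilon_k\chi(2^ks)q_k(t,w),\qquad f_1=(s-1)^2+\beta,\qquad f_2=(s+1)^2+\beta,$$

where $0<\varepsilon_k\le4^{-k}/64$ are so small that the series converges in $C^\infty$. With $\sigma_k=2^{-k}$,

$$\frac{1+\sigma_k}2\phi_1(x)+\frac{1-\sigma_k}2\phi_2(x)-1+\sigma_k^2=\int_0^1[(s-\sigma_k)^2+\beta]\,dt\ \ge\ \varepsilon_k\int_0^1q_k(t,w(t))dt.\tag{3}$$

Indeed, $\beta\ge\varepsilon_kq_k$ if $|s-\sigma_k|\le\sigma_k/8$, and $(s-\sigma_k)^2\ge\varepsilon_k$ otherwise. Equality holds in (3) when $s\equiv\sigma_k$.

Suppose a continuous $\eta$ satisfies (2). Its values $(s_k,w_k)$ at the pairs of constant functions $(\sigma_k,1),(\sigma_k,-1)$ converge in measure to some $(s,w)$. Apply (2) and (3), and pass to the limit along the indices with $q_k=q$. For every $q$ in the list we get

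$$\int_0^1q(t,w(t))dt\le\frac12\int_0^1[q(t,1)+q(t,-1)]dt .$$

The choices $q=(1\pm t^iw)/2$ show that all moments of $w$ vanish, so $w=0$. The choice $q=1-w^2$ then gives $1\le0$. ■

**Remark:** The $L_\infty$ topology is unsuitable for our purpose. If $f$ has a local minimizer that is not global, the corresponding constant function is an $L_\infty$-local, non-global minimizer of $\int_0^1f(x(t))dt$. No convex problem has such a point.

## 4 Sufficient Conditions

We first establish the normal form, and then derive the changes of variables from it.

**Theorem 4.1** *(i) If $M$ is a compact metric space and $F(t)\equiv M$, the law map $\Lambda$ has the normal form.*

*(ii) Under (H), the following are equivalent: (a) $\phi:\mathbb F\to K$ is open; (b) $\phi$ is stable; (c) $\phi$ has the normal form.*

PROOF. Theorem 3.1 gives (c)$\Rightarrow$(a). Assume (a) and let $z_N\to z$. The set of $\nu$ whose norm distance to $\mathbb Y_{z_N}$ tends to zero is convex and strongly closed, hence weakly closed. It contains $\mathbb F\cap\mathbb Y_z$. By Theorem 2.1 and the Krein–Milman theorem it contains $\mathbb Y_z$. This proves (b).

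The law map is also stable. Given $\nu$ with $\Lambda\nu=\pi$, and $\pi'\in\mathcal P(M)$, write an optimal coupling of $\pi$ and $\pi'$ as $\pi(dx)Q(x,dx')$. Then $\nu'_t=\int Q(x,\cdot)\nu_t(dx)$ satisfies

$$\Lambda\nu'=\pi',\qquad\int_0^1W(\nu_t,\nu'_t)dt\le W(\pi,\pi').\tag{4}$$

It remains to obtain the normal form when $P$ is $\Lambda$ or a stable $\phi$. We do so first under an extra assumption.

*Provisional Hypothesis:* there are $h_1,h_2,\ldots\in\mathcal E$ separating the points of $\mathbb Y$ such that each $h_k$ is sharp for $P_{k-1}=(P,h_1,\dots,h_{k-1})$.

**Lemma 4.2** *If a criterion map $P$ is stable and $h$ is sharp for $P$, then $(P,h)$ is stable.*

PROOF. Let $\nu^\pm(z)$ be the maximizer and the minimizer of $\langle h,\cdot\rangle$ on $\mathbb Y_z$, with values $c^\pm(z)$. Compactness and stability make $c^\pm$ continuous. By uniqueness the maps $\nu^\pm$ are weakly continuous. They are strongly continuous because their values lie in $\mathbb F$.

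Let $(z_N,c_N)\to(z,c)=(P\nu,\langle h,\nu\rangle)$ in the range of $(P,h)$. Choose $\nu_N\in\mathbb Y_{z_N}$ converging strongly to $\nu$. It suffices to argue along subsequences, so by symmetry assume $c_N\ge\langle h,\nu_N\rangle$. Choose $s_N\in[0,1]$ such that

$$\nu'_N=(1-s_N)\nu_N+s_N\nu^+(z_N)$$

satisfies $\langle h,\nu'_N\rangle=c_N$, and assume $s_N\to s$. Then $s(c^+(z)-c)=0$, so $s=0$ or $\nu=\nu^+(z)$. In either case $\nu'_N\to\nu$ strongly. ■

Thus every $P_k$ is stable. The coordinates we now introduce adapt the method of Kadec and Keller for constructing homeomorphisms of convex sets (see [9]).

For $z\in K_k=P_k(\mathbb Y)$, let $n_k(z)$ be the point of least norm in $P_k^{-1}(z)$, and put

$$e_k(z)=1-\|n_k(z)\|^2 .$$

The function $e_k$ is upper semicontinuous by weak compactness and lower semicontinuous by stability. By uniqueness, $n_k$ is weakly continuous.

Fix $z\in K_{k-1}$, and let $I(z)$ be the interval of values of $\langle h_k,\cdot\rangle$ on $P_{k-1}^{-1}(z)$. The function $c\mapsto e_k(z,c)$ is continuous on $I(z)$. It is strictly concave because $\|\cdot\|^2$ is strictly convex. It vanishes at both endpoints, by sharpness and (1). Its maximum is $e_{k-1}(z)$, attained at $c_k(z)=\langle h_k,n_{k-1}(z)\rangle$. Therefore

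$$\alpha_k(z,c)=\operatorname{sgn}(c-c_k(z))\sqrt{e_{k-1}(z)-e_k(z,c)}$$

maps $I(z)$ bijectively onto $[-\sqrt{e_{k-1}(z)},\sqrt{e_{k-1}(z)}]$. This includes the case where $I(z)$ is a point, for then $e_{k-1}(z)=0$. The function $\alpha_k$ is continuous on $K_k$, since $c_k$ is continuous and the root vanishes where $c=c_k(z)$.

Define $a_k(\nu)=\alpha_k(P_k\nu)$ and $r=\sqrt{e_0}$. Then

$$a_1(\nu)^2+\dots+a_k(\nu)^2=r(P\nu)^2-e_k(P_k\nu).\tag{5}$$

By induction, $P_k\nu$ and $(P\nu,a_1(\nu),\dots,a_k(\nu))$ determine each other, and the latter takes every value $(z,a_1,\dots,a_k)$ with $\sum a_j^2\le r(z)^2$.

Since the $h_j$ separate points, $n_k(P_k\nu)\to\nu$ weakly. Also $\|n_k(P_k\nu)\|\le\|\nu\|$, so the norms converge to $\|\nu\|$. Passing to the limit in (5) gives

$$r(P\nu)^2-|a(\nu)|^2=1-\|\nu\|^2.\tag{6}$$

The map $\nu\mapsto(P\nu,a(\nu))\in\mathbb B$ is injective and weakly continuous. It is onto, because prescribing $z,a_1,\dots,a_k$ for $k=1,2,\dots$ gives a decreasing sequence of nonempty weakly compact sets. Hence it is a weak homeomorphism.

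In a Hilbert space, strong convergence is weak convergence together with convergence of norms. So (6) shows that the map is a strong homeomorphism. By (1) and (6) it carries $\mathbb F$ onto $\mathbb S$. This is the normal form.

*Verification of the Provisional Hypothesis.* Let $\mathcal L$ be the set of $h\in\mathcal E$ such that $|h|\le1$ and $h(t,\cdot)$ is $1$-Lipschitz for a.e. $t$. It is closed, convex and separable, and it separates the points of $\mathbb Y$.

**Lemma 4.3** *Let $\mathcal G$ be a $\sigma$-compact set of pairs $(G,u)$, where $G$ is a multifunction and $u\in\mathcal E$. For all $h$ in a dense subset of $\mathcal L$, the following holds. For every $(G,u)\in\mathcal G$ and both signs, $(u\pm h)(t,\cdot)$ has a unique maximizer on $G(t)$ for a.e. $t$.*

PROOF. For $C\in\mathcal K(M)$ and $w\in C(M)$, let $\Delta(C,w)$ be the diameter of the set of maximizers of $w$ on $C$. This function is bounded and upper semicontinuous. By Fatou's lemma, so is

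$$D(G,u)=\int_0^1\Delta(G(t),u(t,\cdot))dt .$$

For compact $\mathcal G$ and $\varepsilon>0$, the set

$$\mathcal O=\{h\in\mathcal L:D(G,u+h)<\varepsilon\text{ for all }(G,u)\in\mathcal G\}$$

is therefore open in $\mathcal L$. By Baire's theorem and the symmetry $h\mapsto-h$, it suffices to prove that it is dense.

Let $(x_k)$ be dense in $M$, and put $v_k=2^{-k}d(\cdot,x_k)/(1+\operatorname{diam}M)$. For $\xi\in[-1,1]^{\mathbb N}$ put $v_\xi=\sum\xi_kv_k$. Let $\rho$ be the product of the uniform distributions on this cube.

Fix $C$, $w$ and $\delta\in(0,1)$. The function $\max_C(w+\delta v_\xi)$ is convex in $\xi_k$. Where it is differentiable in $\xi_k$, all maximizers give the same value to $v_k$. The $v_k$ separate points, so Fubini's theorem yields

$$\int\Delta(C,w+\delta v_\xi)\,\rho(d\xi)=0.\tag{7}$$

Choose a measurable $1$-periodic function $\xi(t)$ whose law on $[0,1]$ is $\rho$. Given $h\in\mathcal L$, put

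$$h^N(t,\cdot)=(1-\delta)h(t,\cdot)+\delta v_{\xi(Nt)} .$$

Then $h^N\in\mathcal L$, and $h^N$ is within $2\delta$ of $h$. If no $h^N$ lies in $\mathcal O$, there are $(G_N,u_N)\in\mathcal G$ with $D(G_N,u_N+h^N)\ge\varepsilon$. Along a subsequence they converge to some $(G,u)$.

For measurable $A$ and bounded measurable $1$-periodic $\beta$, we have $\int_A\beta(Nt)dt\to|A|\int_0^1\beta$. Consequently the laws of

$$t\mapsto\big(G_N(t),\ (u_N+(1-\delta)h)(t,\cdot),\ \xi(Nt)\big)$$

converge to the product of the law of $(G,u+(1-\delta)h)$ with $\rho$. The portmanteau theorem and (7) give $D(G_N,u_N+h^N)\to0$, a contradiction. ■

In both cases of the theorem we shall find that, once $h_1,\dots,h_{k-1}$ are chosen, $h_k$ may be taken in a dense subset of $\mathcal L$. We can then make $(h_k)$ dense in $\mathcal L$, so that it separates points.

*The case $P=\Lambda$.* Choose $h_k$ by Lemma 4.3, applied to the pairs $(M,\sum_{j<k}\lambda_jh_j+u)$, where $\lambda\in\mathbb R^{k-1}$ and $u$ is a Lipschitz function on $M$. This family is $\sigma$-compact by the Arzelà–Ascoli theorem. Let $h=\sum_{j\le k}\lambda_jh_j$ with $\lambda\ne0$. Dividing by the modulus of the last nonzero coefficient, we see that for every Lipschitz $u$ the function $h(t,\cdot)+u$ has a unique maximizer on $M$ for a.e. $t$.

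Let $\nu$ maximize $\langle h,\cdot\rangle$ on $\mathbb Y_\pi$. The function $w(\pi')=\max_{\mathbb Y_{\pi'}}\langle h,\cdot\rangle$ is concave, and it is Lipschitz for $W$ by (4). By the Hahn–Banach theorem it has a supergradient at $\pi$ that is continuous for the Kantorovich–Rubinstein norm. Such functionals are given by Lipschitz functions (cf. [24]). Thus, for some Lipschitz $u$,

$$w(\pi')+\int u\,d\pi'\le w(\pi)+\int u\,d\pi\qquad\text{for all }\pi'\in\mathcal P(M).$$

So $\nu$ maximizes $\langle h+u,\cdot\rangle$ on all of $\mathbb Y$, and therefore $\nu\in\mathbb F$. Proposition 2.3 shows that $h_k$ is sharp for $P_{k-1}$. This proves (i).

*The case of a stable $\phi$.* By induction and Lemma 4.2, $R=P_{k-1}$ is stable. It has the form $\langle\psi,\cdot\rangle$ with $\psi\in\mathcal E^q$. For $z\in K'=R(\mathbb Y)$, let $E(z)$ be the face of $K'$ that has $z$ in its relative interior. By Proposition 2.2, write $R^{-1}(E(z))=\mathbb Y(G_z)$.

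**Lemma 4.4** *The family $\{G_z:z\in K'\}$ is $\sigma$-compact.*

PROOF. For an integer $l\ge0$ and a rational $\tau>0$, let $Z$ be the set of $z$ such that $E(z)$ has dimension $l$ and contains an $l$-dimensional ball of radius $\tau$ centered at $z$. These sets cover $K'$. We show that $Z$ is closed and that $z\mapsto G_z$ is continuous on $Z$. Let $z_N\in Z$ and $z_N\to z$.

Let $x$ be a selection of $G_z$. Since $z$ is relatively interior to $E(z)$, there are $\alpha\in(0,1)$ and $\nu'\in\mathbb Y$ such that $\nu=\alpha\delta_x+(1-\alpha)\nu'$ satisfies $R\nu=z$. Take $\nu_N\to\nu$ strongly with $R\nu_N=z_N$. Since $\nu_{N,t}$ is carried by $G_{z_N}(t)$,

$$\alpha\int_0^1d(x(t),G_{z_N}(t))dt\le\int_0^1W(\nu_t,\nu_{N,t})dt\to0.\tag{8}$$

The multifunction $G_z$ can be approximated by multifunctions made of finitely many of its selections. So (8) gives

$$\int_0^1\max_{x\in G_z(t)}d(x,G_{z_N}(t))dt\to0.\tag{9}$$

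By (8) and Theorem 2.1, every point of $E(z)$ is a limit of points of $E(z_N)$. Hence $\dim E(z)\le l$. On the other hand, a subsequence of the balls centered at $z_N$ converges to an $l$-dimensional ball of radius $\tau$ centered at $z$. It lies in $K'$, hence in the face $E(z)$. Thus $z\in Z$.

Now let $y_N$ be a selection of $G_{z_N}$ such that $y_N(t)$ is farthest from $G_z(t)$, and let $\nu$ be any weak cluster point of $(y_N)$. With $c=\tau/(1+\operatorname{diam}K')$ we have $z_N-c(Ry_N-z_N)\in K'$. So $z-c(R\nu-z)\in K'$, which forces $R\nu\in E(z)$, that is, $\nu\in\mathbb Y(G_z)$. Testing with the integrand $d(x,G_z(t))$ gives

$$\int_0^1d(y_N(t),G_z(t))dt\to0 .$$

Together with (9), this shows that $G_{z_N}\to G_z$. ■

Choose $h_k$ by Lemma 4.3, applied to the pairs $(G_z,\mu\cdot\psi)$ with $z\in K'$ and $\mu\in\mathbb R^q$. Let $\nu$ maximize $\langle\pm h_k,\cdot\rangle$ on $R^{-1}(z)$. The maximal value on $R^{-1}(z')$ is a concave function of $z'\in E(z)$, so it has a supergradient $-\mu$ at the relatively interior point $z$. Then $\nu$ maximizes $\langle\mu\cdot\psi\pm h_k,\cdot\rangle$ on $\mathbb Y(G_z)$, and hence $\nu\in\mathbb F$. So $h_k$ is sharp for $P_{k-1}$, and Theorem 4.1 is proved. ■

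The next theorem shows that openness is the usual case. The idea that dispersion in a parameter removes ties is familiar from the smoothing of aggregate demand [3]. Let $\Pi$ be the $np$-dimensional space of $\mathbb R^n$-valued polynomials in $t$ of degree less than $p$.

**Theorem 4.5** *Assume (H). For Lebesgue almost every $(b_1,\dots,b_p)\in\Pi^p$, the problem with objectives $f_j(t,x)+b_j(t)\cdot x$ satisfies the conditions of Theorem 4.1(ii).*

PROOF. Fix an index $j$ and a sign, and consider weights $\mu$ with $\mu_j=\pm1$. Let $\mu'\in\mathbb R^{p-1}$ denote the remaining weights. The function

$$\sigma(\mu',b)=\max_{\nu\in\mathbb Y}\Big\langle\sum_i\mu_if_i+b(t)\cdot x,\ \nu\Big\rangle$$

is finite and convex on $\mathbb R^{p-1}\times\Pi$. Every maximizer $\nu$ provides a subgradient. Let $\Sigma$ be the set of $(\mu',b)$ for which some maximizer is not in $\mathbb F$.

At a point of $\Sigma$ there are two maximizers $x,y\in\mathbb F$ whose $l$th coordinates, for some $l$, differ on a set of positive measure. Replacing $x$ by $y$ on any measurable set $A$ gives another maximizer. This changes the second component of the subgradient by the functional

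$$b'\mapsto\int_Ab'(t)\cdot(y(t)-x(t))dt .$$

These functionals have no nonzero common zero in the $p$-dimensional space of those $b'$ whose coordinates other than the $l$th vanish. Hence the subdifferential has dimension at least $p$. By Theorem 2.6, $\Sigma$ has Hausdorff dimension at most $np-1$.

The tuples $(b_1,\dots,b_p)$ such that $(\mu',\sum\mu_ib_i)\in\Sigma$ for some $\mu'$ form a polynomial image of $\Sigma\times\Pi^{p-1}$, as one sees by solving for $b_j$. This image has Hausdorff dimension at most $np^2-1$, so it is null.

Outside the $2p$ null sets obtained in this way, all maximizers of all nonzero combinations of the perturbed objectives lie in $\mathbb F$. Start from a constant criterion map, which is stable, and add these objectives one at a time. Proposition 2.3 and Lemma 4.2 show that the resulting map is stable. ■

We now pass from spheres to balls. The patching in the proof follows an idea of Anderson and Schori [2]. Fix a metric $\varrho$ for the weak topology of $\mathbb Y$.

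**Theorem 4.6** *Let $P$ have the normal form, let $U\subset\mathbb Y$ be weakly open, and let $\varepsilon>0$. There is a homeomorphism $H:\mathbb F\cap U\to U$ such that*

$$P(Hx)=P(x),\qquad\varrho(Hx,x)<\varepsilon\qquad\text{for all }x\in\mathbb F\cap U.$$

PROOF. Identify $(\mathbb Y,\mathbb F)$ with $(\mathbb B,\mathbb S)$. Let $\kappa_1:S\to B$ be a homeomorphism. Writing $a=(a_1,a')$, define another one by

$$\kappa_0(a_1,a')=\big(a_1,\ |a'|\,\kappa_1(a'/|a'|)\big),\qquad\kappa_0(\pm1,0)=(\pm1,0).$$

By Theorem 2.4 and Proposition 2.5, applied to $\kappa_1\kappa_0^{-1}$, they are joined by homeomorphisms $\kappa_s:S\to B$ that are jointly continuous together with their inverses.

For $b=(z,a)\in\mathbb B$, let $C_k(b)$ consist of the points of $\mathbb B$ with the same $z,a_1,\dots,a_k$ as $b$. In the remaining coordinates this is a ball of radius

$$r_k(b)=(r(z)^2-a_1^2-\dots-a_k^2)^{1/2},$$

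and $C_k(b)\cap\mathbb S$ is its sphere. By compactness, the $\varrho$-diameters of these cells tend to zero uniformly. Fix $k_0$ for which they are less than $\varepsilon$. For $k\ge k_0$ put

$$\delta_k(b)=\min\{1,\varrho(C_k(b),\mathbb B\setminus U)\},\qquad s_k=\min\{1,\max\{0,2^k\delta_k-1\}\},$$

where the distance to the empty set is infinite. These are continuous functions of $(z,a_1,\dots,a_k)$, because the cells are parametrized continuously by the weakly compact set $B$. Since $\delta_{k+1}\ge\delta_k$,

$$s_k(b)>0\ \Longrightarrow\ s_{k+1}(b)=1.\tag{10}$$

For $b\in U$ there is a first index $k=k(b)\ge k_0$ with $s_k(b)>0$. The cell $C_k(b)$ lies in $U$, and both $k(\cdot)$ and $s_k$ are constant on it. These cells therefore partition $U$. On the sphere of each such cell, let $H$ be $\kappa_{s_k(b)}$ rescaled to radius $r_k(b)$. Cells of radius zero are left fixed. Then $H$ is a bijection of $\mathbb S\cap U$ onto $U$. It preserves $z$ and moves points by less than $\varepsilon$.

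To prove continuity, let $b_N\to b$ in $\mathbb S\cap U$, and put $k=k(b)$. By continuity of the $s_j$ and (10), $k(b_N)\in\{k-1,k\}$ for large $N$.

Along the indices with $k(b_N)=k$, we have $Hb_N\to Hb$ by the joint continuity of $\kappa_s$. If $r_k(b)=0$, we use instead that $r_k(b_N)\to0$.

If $k(b_N)=k-1$ along a subsequence, then $s_{k-1}(b_N)\to0$, and $s_k(b)=1$ by (10). So $Hb_N$ tends to the image of $b$ under $\kappa_0$ rescaled to $C_{k-1}(b)$. By the definition of $\kappa_0$, this is its image under $\kappa_1$ rescaled to $C_k(b)$, which is $Hb$.

The same argument, with $\kappa_s^{-1}$, shows that $H^{-1}$ is continuous. ■

For a Polish space $Z$, let $L_0(Z)$ be the space of measurable maps $[0,1]\to Z$ with convergence in measure. We give $\mathcal P(Z)$ the narrow topology.

**Corollary 4.7** *For every Polish space $Z$ there is a homeomorphism $H:L_0(Z)\to L_0(\mathcal P(Z))$ such that $\int_0^1(Hx)_t\,dt$ is the law of $x$. Moreover, over the non-Dirac measures, the law map $L_0(Z)\to\mathcal P(Z)$ is a trivial bundle with fiber $\ell^2$.*

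PROOF. Embed $Z$ as a Borel subset of the Hilbert cube $M$. Apply Theorems 4.1(i) and 4.6 with $U=\mathbb Y$, and restrict to the laws carried by $Z$.

If $\pi$ is not a Dirac measure, the constant $\nu_t=\pi$ lies in $\mathbb Y_\pi\setminus\mathbb F$, so $r(\pi)>0$. Hence $x\mapsto(\Lambda x,a(x)/r(\Lambda x))$ is a trivialization with fiber $S$, which is homeomorphic to $\ell^2$. ■

**Corollary 4.8** *Let $H$ be the homeomorphism of Corollary 4.7 for $Z=\mathbb R^n$. Take any autonomous problem (VCNP) with $X=L^n_\infty[0,1]$, Borel constraints and locally bounded Borel objectives. Then $H$ maps $\mathbb F$ homeomorphically onto the convex set of those $\nu$ for which $\Lambda\nu$ has bounded support and is carried by $\{x:g_i(x)\le0\text{ for all }i\}$, and*

$$\phi_j(x)=\int_0^1\int f_j\,d(Hx)_t\,dt,\qquad j=1,\dots,p .$$

PROOF. Feasibility and the objective values depend only on the law of $x$. ■

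The same principle applies to data that depend on time only through a signal $\sigma(t)$, and one can say exactly for which signals.

**Corollary 4.9** *Let $\sigma:[0,1]\to\mathbb R^d$ be measurable. There is a homeomorphism $H:L_0(\mathbb R^n)\to L_0(\mathcal P(\mathbb R^n))$ with*

$$\int_0^1f(\sigma(t),x(t))dt=\int_0^1\int f(\sigma(t),\cdot)\,d(Hx)_t\,dt$$

*for all $x$ and all bounded Borel $f$ if and only if almost all conditional measures of Lebesgue measure given $\sigma$ are atomless.*

PROOF. Suppose they are atomless. Rokhlin's theorem [21] provides $\tau$ such that $(\sigma,\tau)$ is an isomorphism, modulo null sets, of $[0,1]$ onto $\mathbb R^d\times[0,1]$ with the measure $\operatorname{law}(\sigma)\otimes d\tau$. For each value of $\sigma$, apply Corollary 4.7 in the variable $\tau$. Composition with a homeomorphism of separable metric spaces preserves convergence in measure, so this defines the required $H$.

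Conversely, let $\nu_t$ be a fixed atomless law. Then $H^{-1}\nu$ has that law conditionally on almost every value of $\sigma$. This is impossible under a conditional measure with an atom. ■

**Corollary 4.10** *Assume (H), and suppose $\phi:\mathbb F\to\phi(\mathbb F)$ is open, as it is for almost every perturbation in Theorem 4.5.*

*(i) For every weakly open convex $U\subset\mathbb Y$, there is a homeomorphism of $\mathbb F\cap U$ onto $U$ that preserves $\phi$. In particular, (VCNP) is convexifiable with affine objectives.*

*(ii) Each nonempty level set of $\phi$ in $\mathbb F$ is a point or is homeomorphic to $\ell^2$.*

*(iii) Two such problems are related by a homeomorphism preserving the objective values if and only if they have the same attainable values and the same uniquely attained values.*

PROOF. Theorems 4.1, 4.6 and 2.4 give (i) and (ii). The condition in (iii) is clearly necessary. If it holds, the radii $r$ and $r'$ have the same zeros. Multiplying $a$ by $r'(z)/r(z)$ where $r(z)>0$ gives the homeomorphism. ■

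**Remark:** In (i), $U$ may express membership of $x$ in a weak* open convex subset of $L^n_\infty[0,1]$, by imposing it on the barycenter of $\nu$. It may also express the strict bottleneck constraints

$$\int_0^t\gamma(t,s,x(s))ds<c(t)\qquad\text{for all }t\in[0,1],$$

with $\gamma$ and $c$ continuous and $\gamma$ arbitrarily nonconvex in $x$. In each case the homeomorphism matches the weak efficient, efficient and properly efficient solutions with those of the convex problem.

**Remark:** Openness characterizes the normal form, but it is not necessary for convexifiability. The autonomous problem with objectives $s$ and $s^2+s^4w^2$ on $[-1,1]^2$ is convexifiable by Corollary 4.8. Its objective map is not open: the value $(0,0)$ is attained for $s\equiv0$ and every $w$, whereas $(c,c^2)$ with $c\ne0$ forces $s\equiv c$ and $w\equiv0$.

We close with the resulting form of Lyapunov's convexity theorem.

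**Corollary 4.11** *For every integrable $c:[0,1]\to\mathbb R^p$ there is an $L_1$-homeomorphism $A\mapsto u_A$ from the measurable subsets of $[0,1]$, modulo null sets, onto $\{u\in L_1[0,1]:0\le u\le1\}$ such that*

$$\int_Ac(t)dt=\int_0^1u_A(t)c(t)dt\qquad\text{for all }A.$$

PROOF. Take $M=F(t)=\{0,1\}$ and the objectives $x$, $xc_j^+(t)$ and $xc_j^-(t)$, $j=1,\dots,p$. They define a finite-dimensional nonatomic vector measure. By Samet's theorem [22], such a measure is an open map onto its range for the symmetric difference metric. Apply Corollary 4.10(i) with $U=\mathbb Y$. ■
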